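\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\cspan}{\overline{\operatorname{span}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

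\begin{document}

\title[Locally Finite Families of Convex Cones]{Locally Finite Families of Convex Cones:\\
Separation, Convex Paracompactness, and Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We characterize the Banach spaces in which any two closed cones meeting only
at the origin can be separated by a locally finite family of convex cones.
They are the spaces that admit a locally finite cover by bounded convex sets,
a property studied since Corson's theorem of 1961. We prove that, in an
arbitrary Banach space, one such cover already forces every open cover to have
a locally finite convex refinement.

We then identify these spaces within a class containing all separable and all
weakly compactly generated spaces. There, such a cover exists if and only if
the space has a $C^\infty$ bump that locally depends on finitely many
coordinates (LFC), and if and only if the first player of a simple game can
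force a series to be bounded and divergent. It follows that, in this class,
any LFC bump, even a discontinuous one, yields $C^\infty$ LFC partitions of
unity, and that all these properties are determined by separable subspaces.
In particular, every polyhedral weakly compactly generated space has such
partitions of unity.
\end{abstract}

\maketitle

\section{Introduction}

A nonconvex cone cannot in general be separated from another cone by one
convex cone, such as the Bishop--Phelps cones used in nonlinear scalarization
\cite{Kasimbeyli}. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} showed
that finitely many members of any directionally fine family suffice when the
first cone has a compact set of directions, and that their union approximates
this cone from outside; see also \cite{GM2}. They asked how far compactness
can be weakened. In infinite dimensions the assumption is severe, since it
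excludes every cone with an interior point.

The purpose of this paper is to determine when compactness can be dropped
altogether. Finite families must then be replaced by locally finite ones,
which still give a finite disjunction of convex constraints near each nonzero
point. Without convexity such families always exist, by paracompactness. With
convexity their existence depends on the space, and the question turns out to
be equivalent to a classical one: which Banach spaces have a locally finite
cover by bounded convex sets?

Corson \cite{Corson} proved that infinite-dimensional reflexive spaces have no
such cover, whereas $c_0$ has one; see \cite{CMMN,Lupianez} for the
topological context. Fonf and Zanco \cite{FonfZanco}, answering a question of
Klee, showed that a space with a locally finite cover by bounded weakly closed
sets is $c_0$-saturated. Two neighboring problems have complete solutions.
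Point-finite covers by bounded convex bodies exist in every Banach space
\cite{MZ}. Locally finite \emph{tilings} by such bodies exist in a separable
Banach space exactly when it is isomorphically polyhedral \cite{Fonf}, and De
Bernardi, del R\'io, Russo and Somaglia \cite{DDRS} have recently characterized
their existence in all normed spaces. The members of a locally finite tiling
are polytopes, which is what ties tilings to renormings. The members of a
cover may overlap and may be rotund, and as far as we know no characterization
of the spaces with such covers was available, even in the separable case.

Our first main result, Theorem~\ref{thm:main-general}, holds in every Banach
space. It states that the following properties are equivalent: the space has
a locally finite cover by bounded convex sets; every open cover has a locally
finite convex refinement; any two closed cones meeting only at the origin are
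separated by a locally finite family of convex cones. We call such spaces
\emph{convexly paracompact}. No common bound on the diameters is assumed in
the first property, so the second cannot be obtained by rescaling. The main
step is to show that a single convex cover encodes, in a locally finite way, a
separable subspace containing each given point. We call such an encoding a
\emph{separable reduction}.

We next give an intrinsic criterion. In the \emph{divergence game}, one player
repeatedly prescribes a length and a weak neighborhood of the origin, and the
other answers with a vector of about that length in that neighborhood. The
first player wins if the series of the answers is bounded and divergent. We
prove that a Banach space is convexly paracompact if and only if it has a
separable reduction and the first player has a winning strategy. The latter
condition depends only on the separable subspaces.

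Separable spaces, and all spaces with a strong Markushevich basis, have a
separable reduction defined by linear inequalities. For them the construction
produces smooth functions as well as convex sets. Our second main result,
Theorem~\ref{thm:main-smooth}, gives in these spaces
\[
\begin{aligned}
&\text{locally finite cover by bounded convex sets}\\
&\qquad\Longleftrightarrow\ \text{locally finite cover by bounded weakly closed sets}\\
&\qquad\Longleftrightarrow\ \text{winning strategy in the divergence game}\\
&\qquad\Longleftrightarrow\ \text{LFC bump, not necessarily continuous}\\
&\qquad\Longleftrightarrow\ C^\infty\text{ LFC partitions of unity}.
\end{aligned}
\]
Here LFC stands for local dependence on finitely many coordinates, a notion
introduced in \cite{PWZ}. Thus the covering hypothesis of Fonf and Zanco
implies $C^\infty$ smoothness. The closest earlier result on the last
equivalence is due to H\'ajek and Johanis \cite{HJ1}, who obtained a
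$C^\infty$ LFC bump from a continuous LFC bump in spaces with a Schauder
basis. We need neither the basis nor continuity, and we allow all weakly
compactly generated spaces.

Section~2 sets up trees of convex cells and separable reductions. Section~3
passes from one convex cover to arbitrarily fine ones. Section~4 studies the
divergence game and converts a winning strategy into a cover. Section~5
contains the separation and approximation of cones, the two main theorems, and
their consequences.

\section{Cell Covers and Separable Reductions}

This section fixes the notation and describes the device by which locally
finite families will be produced.

Throughout, $X$ is an infinite-dimensional real Banach space with dual $X^*$,
origin $0_X$, closed unit ball $B_X$ and unit sphere $S_X$. We write
$B(x,r):=x+rB_X$, $d(x,A)$ for the distance from $x$ to $A$, and $d_H$ for
the Hausdorff distance. A cone is a set $L\supsetneq\{0_X\}$ with
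$tL\subset L$ for all $t\geq0$, and $\cone A:=\{ta:t\geq0,\ a\in A\}$.
Following \cite{GM}, a family $\cF$ of closed cones is \emph{directionally
fine} if for all $u\in S_X$ and $\varepsilon\in(0,1)$ some $C\in\cF$ satisfies
$u\in\intt C$ and $C\subset\cone B(u,\varepsilon)$.

Families of sets are indexed. A family is locally finite at $x$ if some
neighborhood of $x$ meets only finitely many of its members. The closures of
the members of a locally finite family form a locally finite family with
closed union.

A bump is a nonzero function $X\to\R$ vanishing outside a bounded set; no
continuity is required. A function $g$ is \emph{LFC} if each point of its
domain has a neighborhood $V$ for which there are $f_1,\dots,f_m\in X^*$ and
$G:\R^m\to\R$ with $g=G(f_1,\dots,f_m)$ on $V$. For an open set
$\Omega\subset X$, let $\cA(\Omega)$ consist of the LFC functions on $\Omega$
for which $G$ can always be taken in $C^\infty(\R^m)$. These functions are of
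class $C^\infty$, and $\cA(\Omega)$ is stable under products and locally
finite sums.

\begin{definition}\label{def:cell-cover}
A \emph{cell cover} is a locally finite cover $\cC$ of $X$ by convex sets. It
is \emph{open} if its members are open. It is \emph{smooth} if it is open and
there are nonnegative $\psi_C\in\cA(X)$, $C\in\cC$, with
$\{\psi_C>0\}\subset C$ and $\sum_C\psi_C=1$.

A cell cover is \emph{isolating} if it has a bounded member $V_0$, called its
\emph{center}, such that $0_X$ is not in the closure of any other member. By
local finiteness there are then $0<r<R$ such that
\begin{equation}\label{eq:isolating}
V_0\subset B(0_X,R),\qquad
C\cap B(0_X,r)=\varnothing\quad\text{for every other member }C.
\end{equation}
\end{definition}

The \emph{meet} of finitely many cell covers consists of the intersections
obtained by choosing one member from each of them. Meets, and images or
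preimages under maps $x\mapsto y+tx$ with $t\neq0$, are again cell covers.
These operations preserve openness and smoothness. Our basic smooth covers
come from the usual cover of $c_0(\Gamma)$ by cubes.

\begin{lemma}\label{lem:grid}
Let $S:X\to c_0(\Gamma)$ be a bounded linear operator. The sets
\[
C_\kappa:=\{x\in X:|Sx(\gamma)-\kappa(\gamma)|<3/4\ \ \forall\gamma\in\Gamma\},
\]
where $\kappa:\Gamma\to\mathbb Z$ is finitely supported, form a smooth cell
cover. Consequently, for each weak neighborhood $W$ of $0_X$ there is a smooth
cell cover whose members satisfy $C-C\subset W$.
\end{lemma}

\begin{proof}
Each $C_\kappa$ is the preimage of an open ball. Choose
$\theta\in C^\infty(\R)$ with $\theta\geq0$, $\{\theta>0\}=(-3/4,3/4)$ and
$\sum_{k\in\mathbb Z}\theta(t-k)=1$ for all $t$. Then $\theta=1$ on
$[-1/4,1/4]$. Put
$\psi_\kappa(x):=\prod_\gamma\theta(Sx(\gamma)-\kappa(\gamma))$. Given $x$,
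there are a finite set $\Gamma_0$ and a bounded neighborhood $V$ of $x$ such
that $|Sy(\gamma)|<1/4$ for $y\in V$ and $\gamma\notin\Gamma_0$. If $C_\kappa$
meets $V$, then $\kappa$ is supported in $\Gamma_0$, and only finitely many
$\kappa$ are possible. For these $\kappa$, the factors with
$\gamma\notin\Gamma_0$ equal $1$ on $V$. Hence $\psi_\kappa\in\cA(X)$ and
$\sum_\kappa\psi_\kappa=1$. For the last assertion, take $\Gamma$ finite and
$S$ such that $\{x:\|Sx\|\leq3/2\}\subset W$.
\end{proof}

\begin{definition}\label{def:tree}
A \emph{cell tree} is a rooted tree whose nodes $\sigma$ carry nonempty convex
sets $Q_\sigma$, called \emph{cells}, and which is built recursively as
follows. The root has level $0$ and cell $X$. A node $\sigma$ is either
terminal or is \emph{split} by a cell cover $\cC_\sigma$. In the second case
it has one child, with cell $Q_\sigma\cap C$, for each $C\in\cC_\sigma$ that
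meets $Q_\sigma$. The tree is open (resp.\ smooth) if every $\cC_\sigma$ is.
For $x\in X$, an \emph{$x$-branch} is an infinite branch $(\sigma_n)_{n\geq0}$
starting at the root such that $x\in\overline{Q_{\sigma_n}}$ for all $n$.
\end{definition}

By induction, the cells of each level form a locally finite family. In a
smooth tree we attach the function $1$ to the root, and the function
$\psi_\sigma\psi_C$ to the child of $\sigma$ determined by $C$. Then
$\psi_\sigma\in\cA(X)$, $\{\psi_\sigma>0\}\subset Q_\sigma$, and the function
of a nonterminal node is the sum of those of its children. The next lemma
reduces local finiteness to a condition on single branches.

\begin{lemma}\label{lem:stopping}
Let $\cE$ be a set of nodes of a cell tree and let $x\in X$.
\begin{enumerate}
\item[(i)] Suppose that every $x$-branch contains a node $\sigma$ for which
some neighborhood of $x$ misses the cells of all proper descendants of
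$\sigma$ in $\cE$. Then $(Q_\tau)_{\tau\in\cE}$ is locally finite at $x$.
\item[(ii)] Suppose that $\cE$ is an antichain containing all terminal nodes.
If every $x$-branch meets $\cE$, then $x\in Q_\tau$ for some $\tau\in\cE$. In
a smooth tree, $\sum_{\tau\in\cE}\psi_\tau(x)\leq1$, with equality if every
$x$-branch meets $\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
The nodes $\sigma$ with $x\in\overline{Q_\sigma}$ form a subtree
$\mathcal T_x$ with finite levels.

(i) The stated property of $\sigma$ passes to its descendants. By K\"onig's
lemma there is $N$ such that all nodes of $\mathcal T_x$ of level $N$ have it.
Choose a neighborhood $V$ of $x$ that works for these finitely many nodes,
meets no other cell of level $N$, and meets only finitely many cells of level
at most $N$. Then $V$ meets no $Q_\tau$ with $\tau\in\cE$ of level greater
than $N$.

(ii) Let $\cE_n$ be the set of nodes of $\cE$ of level at most $n$, and let
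$\cE_n'$ be the set of nodes of level $n$ that neither belong to $\cE$ nor
have an ancestor in $\cE$. By induction on $n$, the cells of
$\cE_n\cup\cE_n'$ cover $X$, and in the smooth case their functions add up to
$1$. This gives the inequality. If every $x$-branch meets $\cE$, K\"onig's
lemma gives $n$ with $\cE_n'\cap\mathcal T_x=\varnothing$, and the remaining
assertions follow.
\end{proof}

\begin{definition}\label{def:reduction}
A \emph{separable reduction} of $X$ is a cell tree without terminal nodes,
together with nonempty countable sets $D_\sigma\subset X$, such that
\[
x\in\cspan\bigcup_{n\geq0}D_{\sigma_n}
\qquad\text{for every $x\in X$ and every $x$-branch }(\sigma_n).
\]
\end{definition}

Whenever nonempty countable sets $D_\sigma$ are attached to the nodes of a
tree, we use the following notation. If $\sigma_0,\dots,\sigma_n=\sigma$ is
the path from the root to $\sigma$, fix a sequence enumerating the rational
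span of $D_{\sigma_0}\cup\dots\cup D_{\sigma_n}$. Let $F_\sigma$ consist of
the first $n+1$ terms of each of the sequences fixed at
$\sigma_0,\dots,\sigma_n$. The sets $F_\sigma$ are finite and nonempty, they
increase along branches, and their union along an infinite branch is dense in
$\cspan\bigcup_nD_{\sigma_n}$. For a separable reduction we therefore have
\begin{equation}\label{eq:centers}
d(x,F_{\sigma_n})\longrightarrow0\qquad\text{along every $x$-branch}.
\end{equation}

\begin{remark}\label{rem:refining}
We shall twice build a tree \emph{over} a given separable reduction. Each node
$\sigma$ of the new tree lies over a node $\widehat\sigma$ of the reduction of
the same level, starting with the roots. If $\sigma$ is not terminal, it is
split by the meet of $\cC_{\widehat\sigma}$ with finitely many
\emph{additional} cell covers. Each child then lies over the child of
$\widehat\sigma$ given by the same member of $\cC_{\widehat\sigma}$. Since
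$Q_\sigma\subset Q_{\widehat\sigma}$, every $x$-branch lies over an
$x$-branch. Thus \eqref{eq:centers} holds in the new tree with
$F_\sigma:=F_{\widehat\sigma}$.
\end{remark}

Many spaces have a separable reduction for linear reasons. Hypotheses of the
following kind are customary in the construction of smooth partitions of
unity; compare \cite{GTWZ,Haydon}.

\begin{definition}\label{def:supports}
The space $X$ has \emph{separable supports} if there are a bounded linear
operator $T:X\to c_0(\Gamma)$ and separable subspaces $Y_\gamma\subset X$ such
that $x\in\cspan\bigcup\{Y_\gamma:Tx(\gamma)\neq0\}$ for every $x\in X$.
\end{definition}

\begin{example}\label{ex:supports}
Every separable space has separable supports: take an injective operator into
$c_0$ and $Y_\gamma=X$. So does every space with a strong Markushevich basis,
that is, with a biorthogonal system $(x_\gamma,f_\gamma)$ such that
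$x\in\cspan\{x_\gamma:f_\gamma(x)\neq0\}$ for all $x$. Indeed, normalize so
that $\|f_\gamma\|=1$, and take $Tx:=(f_\gamma(x))_\gamma$ and
$Y_\gamma:=\R x_\gamma$. This includes all weakly compactly generated spaces
and, more generally, all weakly Lindel\"of determined spaces
\cite[Chapter~5]{HMVZ}.
\end{example}

\begin{proposition}\label{prop:linear-reduction}
A space with separable supports has a smooth separable reduction.
\end{proposition}

\begin{proof}
Split each node of level $n$ by the cover of Lemma~\ref{lem:grid} for
$S=2^nT$. To the child determined by $\kappa$ attach a countable dense subset
of the span of $\bigcup\{Y_\gamma:\kappa(\gamma)\neq0\}$, and attach $\{0_X\}$
to the root. If $x$ is in the closure of the cell of this child and
$|Tx(\gamma)|>2^{-n}$, then $\kappa(\gamma)\neq0$. Hence the closed span of
the sets attached along an $x$-branch contains every $Y_\gamma$ with
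$Tx(\gamma)\neq0$.
\end{proof}

\section{From One Convex Cover to Arbitrarily Fine Covers}

In this section no structural assumption is made on $X$. We show first that an
isolating cover generates its own separable reduction, and then that these two
objects together refine every open cover.

\subsection{Construction of a Separable Reduction}

We use the following form of Ekeland's principle \cite{Ekeland}, which for
linear functionals goes back to Bishop and Phelps \cite{BP}. If $A$ is a
closed bounded subset of a Banach space $E$, $f\in E^*$, $z_0\in A$ and
$\varepsilon>0$, then there is $w\in A$ such that
\begin{equation}\label{eq:ekeland}
f(w)\geq f(z_0),\qquad f(z)\leq f(w)+\varepsilon\|z-w\|\quad\forall z\in A.
\end{equation}

\begin{theorem}\label{thm:reduction}
If $X$ has an isolating cell cover, then $X$ has a separable reduction. The
reduction can be chosen open if the cover is open.
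\end{theorem}

\begin{proof}
Let $\cC$ be the cover, let $V_0,r,R$ be as in \eqref{eq:isolating}, and let
$\cC'$ be the family of members other than the center. For each finite
$J\subset\cC'$ choose a point
\[
c_J\in B(0_X,R)\cap\bigcap_{C\in J}\overline C
\]
whenever this set is nonempty, with $c_\varnothing:=0_X$. Let $(t_j)_{j\geq0}$
enumerate the nonzero rationals.

Attach $\{0_X\}$ to the root. Split a node $\sigma$ of level $n$ by the meet
of the preimages of $\cC$ under the maps
\[
x\longmapsto y+t_jx,\qquad y\in F_\sigma,\quad 0\leq j\leq n.
\]
Each child selects one member of $\cC$ for each of these maps. For a child
$\tau$, let $\cR_\tau$ be the finite set of members of $\cC'$ selected by
$\tau$ or by an ancestor of $\tau$. Let $D_\tau$ consist of those points
$c_J$, $J\subset\cR_\tau$, that are defined. This determines the tree, which
is open if $\cC$ is.

Let $(\sigma_n)$ be an $x$-branch. Put $\cR:=\bigcup_n\cR_{\sigma_n}$,
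$Y:=\cspan\bigcup_nD_{\sigma_n}$ and $E:=Y+\R x$. Each point $y+t_jx$ with
$y\in\bigcup_nF_{\sigma_n}$ lies in the closed set
$\overline{V_0}\cup\bigcup_{C\in\cR}\overline C$. These points are dense in
$E$, so this set contains $E$. Consequently
\[
U:=E\setminus\bigcup_{C\in\cR}\overline C
\quad\text{satisfies}\quad
E\cap\intt B(0_X,r)\subset U\subset B(0_X,R).
\]

Suppose that $x\notin Y$. Take $f\in E^*$ with $f|_Y=0$ and $f(x)=1$, and a
positive multiple $z_0$ of $x$ in $U$. Let $w$ satisfy \eqref{eq:ekeland} for
$A:=\overline U$ and $\varepsilon:=f(z_0)/(4R)$. The set
$J:=\{C\in\cR:w\in\overline C\}$ is finite. Since $w\in B(0_X,R)$, the point
$c:=c_J$ is defined, and it belongs to $Y$. Choose $\rho>0$ such that
$B(w,\rho)$ misses $\overline C$ for all $C\in\cR\setminus J$, and put
$s:=\rho/(4R)$.

Let $z\in U\cap B(w,\rho/2)$ and $z':=z+s(z-c)$. Then $z'\in E\cap B(w,\rho)$.
If $z'\in\overline C$ for some $C\in J$, then $z\in[c,z']\subset\overline C$,
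which is impossible. Hence $z'\in U$. Letting $z\to w$, we obtain
$w+s(w-c)\in A$. As $f(c)=0$, \eqref{eq:ekeland} gives
\[
sf(z_0)\leq sf(w)\leq\varepsilon s\|w-c\|\leq 2\varepsilon sR=\tfrac12sf(z_0).
\]
This contradicts $f(z_0)>0$. Thus $x\in Y$.
\end{proof}

\subsection{Refinement of Open Covers}

A separable reduction indicates where small copies of an isolating cover
should be placed, finitely many at a time.

\begin{proposition}\label{prop:refinement}
Suppose that $X$ has an isolating cell cover and a separable reduction. For
each open cover $\cU$ of $X$ there is a cell cover such that the closure of
each member is contained in a member of $\cU$. It can be chosen open (resp.\
smooth) if the isolating cover and the reduction are open (resp.\ smooth).
\end{proposition}

\begin{proof}
Let $\cC$ be the isolating cover, with $r,R$ as in \eqref{eq:isolating}, and
put $q:=R/r$. For $c\in X$ and $s>0$, let $\cC_{c,s}$ be the image of $\cC$
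under $x\mapsto c+(s/r)x$. The image of the center lies in $B(c,qs)$, and all
other members miss $B(c,s)$. Call $(c,s)$ admissible if $B(c,qs)$ is contained
in a member of $\cU$.

Build a tree over the reduction as in Remark~\ref{rem:refining}. The root is
not terminal. At a nonterminal node $\sigma$ of level $n$, use as additional
covers all $\cC_{c,s}$ with $(c,s)$ admissible, $c\in F_\sigma$ and
$s\in\{1,2^{-1},\dots,2^{-n}\}$. Declare a child terminal if it selects the
image of the center in at least one of these covers. The closure of a terminal
cell is then contained in a member of $\cU$.

We claim that no $x\in X$ has an $x$-branch. Suppose that $(\sigma_n)$ is one.
Choose $s=2^{-j}$ such that $B(x,(q+1)s)$ lies in a member of $\cU$. By
\eqref{eq:centers} there are $n\geq j$ and $c\in F_{\sigma_n}$ with
$\|x-c\|<s$, and then $(c,s)$ is admissible. Since $\sigma_{n+1}$ is not
terminal, its cell misses the neighborhood $B(c,s)$ of $x$, a contradiction.

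Both parts of Lemma~\ref{lem:stopping} therefore apply, at every point, to the
set of terminal nodes. Their cells form the required cover.
\end{proof}

\section{The Divergence Game: Separable Determination and Construction of Covers}

We now isolate the geometric condition responsible for the existence of an
isolating cover. The following game is a relative of the asymptotic games of
Odell and Schlumprecht \cite{OS}, and of the games of Deville and Matheron
\cite{DM}, in which a player tries to force convergence. Its distinctive
feature is that the first player also controls the length of each step.

\begin{definition}\label{def:game}
In round $k=1,2,\dots$ of the \emph{divergence game} on $X$, Player~I chooses
a rational $\delta_k>0$ and a weak neighborhood $W_k$ of $0_X$. Player~II
answers with
\[
h_k\in W_k,\qquad \delta_k\leq\|h_k\|\leq2\delta_k.
\]
Player~I wins if the series $\sum_kh_k$ has bounded partial sums and does not
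converge in norm. We say that $X$ has \emph{property~$(D)$} if Player~I has a
winning strategy.
\end{definition}

Since $X$ is infinite-dimensional, Player~II always has an answer. In $c_0$,
Player~I wins by taking $\delta_k=1$ and forcing almost disjoint supports. In
a Hilbert space, Player~II wins by choosing orthogonal vectors.

\subsection{Sufficient Conditions and Separable Determination}

The next proof uses the inductive choice of directions by which one finds
copies of $c_0$ in such spaces; compare \cite{PWZ,FabianZizler,FonfZanco}.

\begin{proposition}\label{prop:to-game}
Each of the following conditions implies property~$(D)$:
\begin{enumerate}
\item[(i)] $X$ has an isolating cell cover;
\item[(ii)] $X$ has a locally finite cover by bounded weakly closed sets;
\item[(iii)] $X$ has an LFC bump.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we define a nonempty bounded set $U$. In (i), it is the
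complement of the union of the closures of the members other than the center;
these closures are convex, hence weakly closed. In (ii), it is the complement
of the union of the members not containing $0_X$; it is bounded because only
finitely many members contain $0_X$. In (iii), it is the set where the bump
does not vanish.

Call a ball $B$ \emph{flat} if for each $y\in U\cap B$ there is a closed
subspace $Z$ of finite codimension with $(y+Z)\cap B\subset U$. Every point of
$X$ is the center of a flat ball. This is immediate in case (iii). In the
other two cases, $U$ is relatively weakly open in any ball that meets only
finitely many of the removed sets. Hence the function
\[
\rho(y):=\sup\{t\in(0,1]:B(y,t)\text{ is contained in a flat ball}\}
\]
is locally bounded away from $0$ on $X$.

Player~I fixes $y_0\in U$ and maintains points $y_k\in U$. In round $k$ he
chooses a rational $\delta_k$ with $\rho(y_{k-1})/8<\delta_k<\rho(y_{k-1})/4$,
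and a closed subspace $Z_k$ of finite codimension such that
$y_{k-1}+(Z_k\cap3\delta_kB_X)\subset U$. He plays $\delta_k$ and the weakly
open set $W_k:=\{h:d(h,Z_k)<2^{-k}\delta_k\}$. After the answer $h_k$, he
picks $z_k\in Z_k$ with $\|z_k-h_k\|<2^{-k}\delta_k$ and puts
$y_k:=y_{k-1}+z_k\in U$.

Since $U$ is bounded and $\sum_k\|z_k-h_k\|\leq1$, the partial sums of
$\sum_kh_k$ are bounded. If this series converged, so would $(y_k)$. Then
$\inf_k\delta_k>0$, contrary to $\delta_k\leq\|h_k\|\to0$.
\end{proof}

For the next result we need two classical theorems. By Martin's theorem, an
infinite two-player game of perfect information on an arbitrary set of moves
is determined if its payoff set is Borel in the product of the discrete
topologies \cite[Theorem~20.5]{Kechris}. By Kaplansky's theorem, a point in
the weak closure of a subset of a Banach space lies in the weak closure of a
countable part of that subset \cite[Chapter~3]{FHHMZ}.

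\begin{proposition}\label{prop:separable-determination}
The space $X$ has property~$(D)$ if and only if all its separable
infinite-dimensional closed subspaces have property~$(D)$.
\end{proposition}

\begin{proof}
A winning strategy of Player~I restricts to every such subspace. Conversely,
suppose that $X$ fails $(D)$. Boundedness of the partial sums and the Cauchy
condition are Borel conditions on a play, so Player~II has a winning strategy.

Fix a position consistent with this strategy at which Player~I is to move, and
a rational $\delta>0$. The prescribed answer to $(\delta,W)$ lies in $W$, so
$0_X$ is in the weak closure of the set of these answers as $W$ varies. Retain
countably many $W$ whose answers still have $0_X$ in their weak closure. Do
this for every $\delta$, first at the initial position and then recursively at
each position reached by retained moves. Countably many answers occur. Their
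closed span $Y$ is separable, and it is infinite-dimensional because its weak
and norm topologies differ.

In the game on $Y$, Player~II responds to $(\delta,V)$ by choosing a retained
move $(\delta,W)$ whose answer belongs to $V$, and playing that answer. The
resulting series also arises from his winning strategy on $X$, so it is
convergent or has unbounded partial sums. Thus $Y$ fails $(D)$.
\end{proof}

\subsection{From a Winning Strategy to an Isolating Cover}

A strategy depends on the whole history of a play, whereas a cover must be
defined in terms of points. We bridge this gap by assigning a representative
to each cell of a tree, so that the representatives along an $x$-branch
converge to $x$ and supply $x$ with a history. A branch is stopped when its
history can no longer be read as a play that follows the strategy. Recovering
a point from linear data through minimizers is an idea of Kadec \cite{Kadec}.
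Skipping some increments in order to make the others weakly small is a
standard device of the asymptotic theory; see \cite{GKL,OS}.

\begin{theorem}\label{thm:game-to-cover}
If $X$ has property~$(D)$ and a separable reduction, then $X$ has an isolating
cell cover. It can be chosen smooth if the reduction is smooth.
\end{theorem}

\begin{proof}
\emph{Step 1: a uniformly bounded strategy.}
Fix a winning strategy of Player~I. There is a position consistent with it
beyond which the partial sums of all consistent continuations have a common
bound. Otherwise Player~II could reach, one after another, partial sums of
norm greater than $1,2,3,\dots$, and would win. Restarting the game from this
position, we obtain a winning strategy for which all partial sums have norm at
most some $\beta>0$. From now on, a \emph{play} is a sequence of legal answers
to this strategy. Its move after a finite play $\mathbf h$, possibly empty, is
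denoted by $(\delta(\mathbf h),W(\mathbf h))$. Since a legal answer exists,
$\delta(\mathbf h)\leq2\beta$.

\smallskip
\emph{Step 2: the tree.}
We build a tree without terminal nodes over the reduction, together with points
$p_\sigma\in Q_\sigma$. At the root take $p_\sigma:=0_X$. If
$\sigma_0,\dots,\sigma_n=\sigma$ is the path to a node of level $n\geq1$, put
\[
\Theta_\sigma(y):=\sum_{m=0}^n\frac{2^{-m}}{|F_{\sigma_m}|}
\sum_{c\in F_{\sigma_m}}\min\{1,\|y-c\|\},
\]
and choose $p_\sigma\in Q_\sigma$ with
\begin{equation}\label{eq:minimizer}
\Theta_\sigma(p_\sigma)\leq\inf_{Q_\sigma}\Theta_\sigma+2^{-n}.
\end{equation}
Along a given path or branch, write $p_n:=p_{\sigma_n}$. A \emph{record} is a
sequence of levels $0=b_0<a_1<b_1<\dots<a_k<b_k$, with $k\geq0$, such that
\[
\|p_{a_i}-p_{b_{i-1}}\|<2^{-i}\quad(1\leq i\leq k),\qquad
\mathbf h:=(p_{b_i}-p_{a_i})_{i=1}^k\ \text{ is a play}.
\]

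For $c,c'\in X$ fix $f_{c,c'}\in S_{X^*}$ with $f_{c,c'}(c'-c)=\|c'-c\|$.
Given $\sigma$ of level $n$, let $W_\sigma$ be the intersection of the sets
$\{|f_{c,c'}|\leq2^{-n}\}$, $c,c'\in F_\sigma$, and of the sets $W(\mathbf h)$
for all records with $b_k=n$ on the path to $\sigma$. There are finitely many
of these sets. Split $\sigma$ using one additional smooth cover whose members
satisfy $C-C\subset W_\sigma$, as provided by Lemma~\ref{lem:grid}. This
completes the recursion, and the tree is smooth if the reduction is. For any
record, all later representatives on a branch lie in the same cell of level
$b_k+1$. Hence
\begin{equation}\label{eq:legal}
p_b-p_a\in W(\mathbf h)\qquad\text{whenever }b_k<a<b.
\end{equation}

\smallskip
\emph{Step 3: convergence of the representatives.}
We claim that for each $x$-branch $(\sigma_n)$ and each $\varepsilon\in(0,1)$
there are $N$ and $\alpha>0$ such that
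\begin{equation}\label{eq:convergence}
\|p_\tau-x\|<\varepsilon
\quad\text{for every descendant $\tau$ of $\sigma_N$ with }
Q_\tau\cap B(x,\alpha)\neq\varnothing.
\end{equation}
In particular, $p_n\to x$ along every $x$-branch.

By \eqref{eq:centers}, choose $m$ and $c_0\in F_{\sigma_m}$ with
$\|x-c_0\|<\varepsilon/4$. Put $\omega:=2^{-m}/|F_{\sigma_m}|$ and
$\alpha:=\omega\varepsilon/48$. Next choose $j\geq m$ with $2^{-j}\leq\alpha$
and $c'\in F_{\sigma_j}$ with $\|x-c'\|\leq\alpha$, and set $N:=j+1$. Let
$\tau$ be as in \eqref{eq:convergence}, let $y\in Q_\tau\cap B(x,\alpha)$, and
write $p:=p_\tau$. Then $p-y\in W_{\sigma_j}$ and $\|y-c'\|\leq2\alpha$. Thus,
for every $c\in F_{\sigma_j}$,
\[
\|p-c\|\geq f_{c,c'}(p-y)+f_{c,c'}(y-c')+\|c'-c\|\geq\|y-c\|-5\alpha.
\]
Put $\Delta(c):=\min\{1,\|p-c\|\}-\min\{1,\|y-c\|\}$. In
$\Theta_\tau(p)-\Theta_\tau(y)$, the terms of levels at most $j$ satisfy
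$\Delta(c)\geq-5\alpha$ and have total weight at most $2$. The other terms
satisfy $\Delta(c)\geq-1$ and have total weight at most $2^{-j}\leq\alpha$.
Singling out the term of $c_0$ at level $m$ and using \eqref{eq:minimizer}, we
get
\[
\omega\Delta(c_0)-11\alpha\leq\Theta_\tau(p)-\Theta_\tau(y)\leq\alpha.
\]
Hence $\Delta(c_0)\leq\varepsilon/4$, and
$\min\{1,\|p-c_0\|\}\leq\varepsilon/2+\alpha<3\varepsilon/4$. Therefore
$\|p-c_0\|<3\varepsilon/4$, which gives \eqref{eq:convergence}.

\smallskip
\emph{Step 4: active nodes.}
A \emph{schedule} $s$ is a record $b_0<\dots<b_k$ followed by one more level
$a>b_k$ such that $\|p_a-p_{b_k}\|<2^{-k-1}$. We write $a(s):=a$ and
$\delta(s):=\delta(\mathbf h)$, where $\mathbf h$ is the play of the record. A
node of level $n$ is \emph{active} if the path to it carries a schedule $s$
with
\[
a(s)\leq n,\qquad\|p_n-p_{a(s)}\|<2\delta(s).
\]
In that case $p_n$ is the sum of the terms of $\mathbf h$, of skipped
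increments of total norm less than $1$, and of $p_n-p_{a(s)}$. By Step~1,
\begin{equation}\label{eq:active-bound}
\|p_\sigma\|\leq5\beta+1\qquad\text{for every active node }\sigma.
\end{equation}

Call a schedule $s$ on an $x$-branch \emph{stable} if
$\|x-p_{a(s)}\|<2\delta(s)$. If a stable schedule exists, then
\eqref{eq:convergence} gives $N\geq a(s)$ and $\alpha>0$ such that
\begin{equation}\label{eq:stable}
\text{every descendant of $\sigma_N$ whose cell meets $B(x,\alpha)$ is active.}
\end{equation}
We claim that an $x$-branch without a stable schedule has only finitely many
active nodes. Fix such a branch and observe the following.

(a) Each record extends to only finitely many schedules. Indeed, $p_a\to x$
and $\delta(s)$ depends only on the record, so any extension with $a$ large
enough would be stable.

(b) For each schedule $s$, only finitely many $n>a(s)$ satisfy
$\|p_n-p_{a(s)}\|\leq2\delta(s)$. Suppose otherwise, and let $k$ be the length
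of the play of $s$. Since $\|x-p_{a(s)}\|\geq2\delta(s)$, we can choose such
an $n$ with
\[
\|p_n-p_{a(s)}\|\geq\delta(s),\qquad\|p_n-x\|<2^{-k-2}.
\]
By \eqref{eq:legal}, $p_n-p_{a(s)}$ is a legal answer, so appending
$b_{k+1}:=n$ to $s$ produces a record. Every sufficiently large $a$ extends
this record to a schedule, contrary to (a).

By (a) and (b), the records and schedules on the branch form a finitely
branching tree under extension. An infinite path in that tree would give an
infinite play with partial sums
\[
\sum_{i=1}^k(p_{b_i}-p_{a_i})=p_{b_k}-\sum_{i=1}^k(p_{a_i}-p_{b_{i-1}}).
\]
The right-hand side converges, which is impossible because the strategy is
winning. By K\"onig's lemma there are only finitely many schedules, and the
claim follows from (b).

\smallskip
\emph{Step 5: the cover.}
Along a $0_X$-branch we have $p_n\to0_X=p_0$. The trivial record followed by a
large $a$ is therefore a stable schedule. By \eqref{eq:stable} and
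Lemma~\ref{lem:stopping}(i), the cells of the inactive nodes form a family
that is locally finite at $0_X$. Hence there are $N_0$ and $r>0$ such that
$B(0_X,r)$ misses the cells of all inactive nodes of level at least $N_0$. Let
$\cE$ be the antichain of those inactive nodes of level at least $N_0$ that
have no inactive proper ancestor of level at least $N_0$.

Let $x\in X$. If an $x$-branch meets $\cE$, the node where it does so has no
proper descendant in $\cE$. If it does not, all its nodes of level at least
$N_0$ are active, so it has a stable schedule and \eqref{eq:stable} holds. By
Lemma~\ref{lem:stopping}(i), the family $(Q_\tau)_{\tau\in\cE}$ is locally
finite on $X$.

If $\|x\|>5\beta+1$, then every $x$-branch meets $\cE$, by Step~3 and
\eqref{eq:active-bound}. Lemma~\ref{lem:stopping}(ii) shows that the cells
$Q_\tau$, $\tau\in\cE$, together with $V_0:=\intt B(0_X,5\beta+2)$, cover $X$.
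This is an isolating cell cover with center $V_0$. If the tree is smooth, the
same lemma shows that $\psi_{V_0}:=1-\sum_{\tau\in\cE}\psi_\tau$ is
nonnegative and vanishes outside $V_0$. It belongs to $\cA(X)$ by local
finiteness, so the cover is smooth.
\end{proof}

\section{Separation of Cones and Characterization Theorems}

We now assemble the preceding constructions. The following property will
replace compactness of the set of directions.

\begin{definition}\label{def:convexly-paracompact}
The space $X$ is \emph{convexly paracompact} if every open cover of $X$ is
refined by a locally finite cover consisting of closed convex sets.
\end{definition}

\subsection{Approximation and Separation of Arbitrary Closed Cones}

Since all cones contain the origin, a family of cones is called locally finite
if it is so at every point of $X\setminus\{0_X\}$. The union of a nonempty
locally finite family of closed cones is a closed cone. As in
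\cite{Kasimbeyli,GM}, put $L_\varepsilon:=\cone((L\cap S_X)+\varepsilon B_X)$.
The next result is the counterpart, for arbitrary closed cones, of the
approximation and symmetric separation theorems of \cite{GM}.

\begin{proposition}\label{prop:cones}
Let $X$ be convexly paracompact. There is a family $\cF=\bigcup_n\cF_n$ of
closed convex cones, with each $\cF_n$ locally finite, that has the following
property. If $L,K$ are closed cones with $L\cap K=\{0_X\}$ and
$\varepsilon\in(0,1)$, then there are locally finite subfamilies
$\cG_L,\cG_K$ of $\cF$ whose unions $D_L,D_K$ satisfy $D_L\cap D_K=\{0_X\}$,
\[
L\setminus\{0_X\}\subset\intt D_L,\qquad D_L\subset L_\varepsilon,\qquad
d_H(D_L\cap S_X,L\cap S_X)\leq\varepsilon,
\]
and the same three relations with $K$ in place of $L$.
\end{proposition}

\begin{proof}
For $n\geq1$, let $\cV_n$ be a cell cover by closed sets of diameter at most
$2^{-n}$, and put
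$\cF_n:=\{\cone V:V\in\cV_n,\ V\cap S_X\neq\varnothing\}$. The sets $V$ used
here lie in $\{1/2\leq\|x\|\leq3/2\}$, so they generate closed convex cones.
For $x\neq0_X$, the compact segment $\{tx:1/3\leq t\|x\|\leq3\}$ has a
neighborhood meeting only finitely many members of $\cV_n$. If $y$ is close
enough to $x$, this neighborhood contains every positive multiple of $y$ with
norm in $[1/2,3/2]$. Hence $\cF_n$ is locally finite. If $u\in V\cap S_X$,
then $\cone V\subset\cone B(u,2^{-n})$. Moreover, every unit vector of
$\cone V$ is within $2^{1-n}$ of $u$, since
$\|y/\|y\|-u\|\leq2\|y-u\|$ for $y\neq0_X$.

Choose $m\geq2$ with $2^{-m}\leq\varepsilon$. The sets
\[
A_j:=\{u\in L\cap S_X:2^{-j}<d(u,K)\leq2^{1-j}\},\qquad j\geq1,
\]
cover $L\cap S_X$. Let $\cG_L$ consist of the cones $\cone V$ with
$V\in\cV_{j+m}$ and $V\cap A_j\neq\varnothing$, and call $j$ the rank of such
a cone. Define $\cG_K$ by interchanging $L$ and $K$.

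The members of $\cV_{j+m}$ containing a point of $A_j$ cover a neighborhood of
it, so $L\setminus\{0_X\}\subset\intt D_L$. A cone of rank $j$ in $\cG_L$ lies
in $L_\varepsilon$, and each of its unit vectors is within
$\min\{\varepsilon,2^{-j-1}\}$ of a point of $A_j$. This proves the three
relations. If $\cG_L$ were not locally finite at some $x\neq0_X$, there would
be points tending to $x$ in cones whose ranks $j_i$ tend to infinity. Then
$x/\|x\|$ would be a limit of points $u_i\in A_{j_i}$ and would belong to
$L\cap K$, which is impossible. The same arguments apply to $\cG_K$.

Finally, suppose that a unit vector belongs to a cone of rank $j$ in $\cG_L$
and to a cone of rank $j'$ in $\cG_K$. By symmetry, assume that $j\leq j'$.
Then some $u\in A_j$ satisfies $d(u,K)\leq2^{-j-1}+2^{-j'-1}\leq2^{-j}$, a
contradiction.
\end{proof}

We can now prove the characterization valid in all Banach spaces.

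\begin{theorem}\label{thm:main-general}
For an infinite-dimensional Banach space $X$, the following assertions are
equivalent:
\begin{enumerate}
\item[(i)] $X$ has a locally finite cover by bounded convex sets;
\item[(ii)] $X$ is convexly paracompact;
\item[(iii)] for all closed cones $L,K$ with $L\cap K=\{0_X\}$, there is a
locally finite family of closed convex cones whose union contains $L$ and
meets $K$ only at $0_X$;
\item[(iv)] $X$ has property~$(D)$ and a separable reduction.
\end{enumerate}
Moreover, if $X$ has a locally finite cover by bounded open convex sets, then
every open cover of $X$ is refined by a locally finite cover consisting of
open convex sets.
\end{theorem}

\begin{proof}
We first show that each of (i) and (iii) yields an isolating cell cover. Under
(i), replace the finitely many members whose closures contain $0_X$ by one
open ball containing them. Under (iii), choose $u\in S_X$ and $f\in S_{X^*}$
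with $f(u)=1$, and let $\cG$ be the family given by (iii) for
\begin{equation}\label{eq:test-pair}
L:=\{x\in X:\|x-f(x)u\|\geq f(x)\},\qquad K:=\cone\{u\}.
\end{equation}
If $x\notin L$ and $f(x)<3/2$, then $\|x\|<3$. Thus the closed convex sets
\[
B(0_X,3),\qquad\{f\leq1/2\},\qquad\{f\geq3/2\},\qquad
C\cap\{f\geq1/2\}\quad(C\in\cG)
\]
form a cell cover, and only the first one contains $u$. Its translate by $-u$
is isolating.

An isolating cell cover gives (iv), by Proposition~\ref{prop:to-game} and
Theorem~\ref{thm:reduction}. Next, (iv) implies (ii) by
Theorem~\ref{thm:game-to-cover} and Proposition~\ref{prop:refinement}, after
taking closures. Clearly (ii) implies (i), and it implies (iii) by
Proposition~\ref{prop:cones}.

If the cover in (i) is open, so is the isolating cover obtained from it. The
last assertion then follows from Theorem~\ref{thm:reduction} and
Proposition~\ref{prop:refinement}.
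\end{proof}

\begin{remark}\label{rem:one-pair}
The proof uses (iii) only for the pair \eqref{eq:test-pair}, which consists of
a ray and the closure of the complement of an axial cone around it. Locally
finite separation of this one pair therefore implies the full conclusion of
Proposition~\ref{prop:cones} for all pairs. It also follows that the property
is independent of the choice of an equivalent norm and passes to closed
subspaces, since this is evident for (i).
\end{remark}

\subsection{Smoothness in Spaces with Separable Supports}

For the spaces of Example~\ref{ex:supports}, a smooth separable reduction is
available from the start. Property~$(D)$ is then the only obstruction, and all
the constructions can be carried out in $\cA(X)$.

\begin{theorem}\label{thm:main-smooth}
Let $X$ be an infinite-dimensional Banach space with separable supports, for
instance a separable or a weakly compactly generated space. The following
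assertions are equivalent:
\begin{enumerate}
\item[(i)] $X$ has a locally finite cover by bounded convex sets;
\item[(ii)] $X$ has a locally finite cover by bounded weakly closed sets;
\item[(iii)] every separable closed subspace of $X$ has a locally finite cover
by bounded convex sets;
\item[(iv)] $X$ has an LFC bump, not necessarily continuous;
\item[(v)] $X$ has a $C^\infty$ LFC bump;
\item[(vi)] $X$ has property~$(D)$;
\item[(vii)] for every open cover $\cU$ of $X$ there is a smooth cell cover
whose closures refine $\cU$. In particular, there is a locally finite
partition of unity by $C^\infty$ LFC functions subordinate to $\cU$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (vi). Proposition~\ref{prop:linear-reduction} gives a smooth separable
reduction, Theorem~\ref{thm:game-to-cover} gives a smooth isolating cover, and
Proposition~\ref{prop:refinement} gives (vii). Applied to a cover by open
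balls, (vii) yields (i) and (v). Taking closures shows that (i) implies (ii),
taking traces shows that (i) implies (iii), and (v) trivially implies (iv).
Each of (ii) and (iv) implies (vi) by Proposition~\ref{prop:to-game}. Finally,
under (iii), the same proposition shows that every separable
infinite-dimensional closed subspace has property~$(D)$, so (vi) holds by
Proposition~\ref{prop:separable-determination}.
\end{proof}

Recall that a Banach space is polyhedral if the unit balls of its
finite-dimensional subspaces are polytopes. Separable determination allows us
to treat nonseparable spaces of this kind without constructing a norm.

\begin{corollary}\label{cor:polyhedral}
Let $X$ have a strong Markushevich basis, and suppose that each separable
closed subspace of $X$ is isomorphic to a polyhedral space. Then $X$ is
convexly paracompact and has $C^\infty$ LFC partitions of unity. This applies
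to every polyhedral weakly compactly generated Banach space.
\end{corollary}

\begin{proof}
By \cite[Theorem~2]{Fonf}, a separable Banach space isomorphic to a polyhedral
space has a locally finite tiling by bounded convex bodies. Thus condition
(iii) of Theorem~\ref{thm:main-smooth} holds.
\end{proof}

For cones we obtain a single directionally fine family that separates all
pairs, as well as smooth separators with universal margins.

\begin{corollary}\label{cor:smooth-separator}
Let $X$ have separable supports and property~$(D)$. Then the family $\cF$ in
Proposition~\ref{prop:cones} can be chosen directionally fine, and such that
the interiors of the members of $\cG_L$ cover $L\setminus\{0_X\}$. Moreover,
for all closed cones $L,K$ with $L\cap K=\{0_X\}$ there is a continuous
positively homogeneous $\Phi:X\to\R$, of class $C^\infty$ and LFC on
$X\setminus\{0_X\}$, such that $|\Phi|\leq\|\cdot\|$ and
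\[
\Phi(l)\geq\tfrac12\|l\|,\qquad\Phi(k)\leq-\tfrac12\|k\|,
\qquad\forall l\in L,\quad\forall k\in K.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main-smooth}(vii), the covers $\cV_n$ in the proof of
Proposition~\ref{prop:cones} can be chosen so that the interiors of their
members cover $X$. If $u\in S_X\cap\intt V$ with $V\in\cV_n$, then
$u\in\intt\cone V$ and $\cone V\subset\cone B(u,2^{-n})$. This proves the
first assertion.

Put $\Omega:=\{1/2<\|x\|<2\}$. The open sets $\Omega\setminus K$,
$\Omega\setminus L$ and $X\setminus\{2/3\leq\|x\|\leq3/2\}$ cover $X$. Let
$\varphi_+,\varphi_-,\varphi_0\in\cA(X)$ be a partition of unity subordinate
to them, in this order, and set
\[
\varphi:=\varphi_+-\varphi_-,\qquad
\Phi(x):=\frac23\int_0^\infty\varphi(x/t)\,dt.
\]
Then $\Phi$ is positively homogeneous. The integrand vanishes unless
$\|x\|/2<t<2\|x\|$, so $|\Phi(x)|\leq\|x\|$. On $L$ we have $\varphi\geq0$,
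and $\varphi=1$ at the points of $L$ with norm in $[2/3,3/2]$. Hence
$\Phi(l)\geq\frac23\cdot\frac56\|l\|\geq\frac12\|l\|$. The estimate on $K$ is
symmetric.

For $y$ near a fixed $x\neq0_X$, the integral may be taken over
$[\|x\|/4,4\|x\|]$. By compactness, this interval can be divided into finitely
many intervals $I_j$ such that $\varphi(y/t)=G_j(S_jy/t)$ for $t\in I_j$ and
$y$ near $x$, where $S_j:X\to\R^{m_j}$ is bounded and linear and
$G_j\in C^\infty(\R^{m_j})$. Integration gives
$\Phi\in\cA(X\setminus\{0_X\})$.
\end{proof}

The game also gives a short way of excluding covers. The next example shows
that the necessary condition of Fonf and Zanco is not sufficient, even for
spaces with separable dual. The space is Leung's \cite{Leung}, and the
argument is a game version of the obstruction to polyhedrality found there;
see also \cite{HJ2} for LFC bumps on Orlicz spaces.

\begin{example}\label{ex:leung}
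In \cite{Leung} there is a nondegenerate Orlicz function $M$ such that $h_M$
is $c_0$-saturated, has separable dual, and, for some sequence
$t_n\downarrow0$,
\[
\sup_n\frac{M(\lambda t_n)}{M(t_n)}<\infty\qquad\text{for every }\lambda>0.
\]
The unit vector basis of $h_M$ is symmetric and weakly null. Player~II plays
in phases $j=1,2,\dots$. During phase $j$ he answers with
$h_k=jt_{n_k}\mathbf 1_{A_k}$, where the finite sets $A_k$ are pairwise
disjoint. Such an answer is legal if $t_{n_k}$ is small enough, $|A_k|$ is
chosen suitably, and $A_k$ lies far enough to the right. He ends the phase
when the sum of the numbers $|A_k|M(t_{n_k})$ over its rounds exceeds $1$. At
that moment the partial sum has Luxemburg norm at least $j$.

If every phase ends, the partial sums are unbounded. If phase $j$ does not
end, then $\sum_k|A_k|M(\lambda jt_{n_k})<\infty$ for all $\lambda>0$, and the
series converges in $h_M$. Thus $h_M$ fails $(D)$. By
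Proposition~\ref{prop:to-game}, it has no locally finite cover by bounded
weakly closed sets.
\end{example}

\section{Conclusions}

Compactness of the directions can be removed from the separation of cones by
convex cones, with local finiteness in place of finiteness, exactly in the
Banach spaces that escape Corson's theorem. In these spaces one locally finite
cover by bounded convex sets generates arbitrarily fine ones. Among separable
spaces and spaces with a strong Markushevich basis, they are recognized by the
divergence game and coincide with the spaces having $C^\infty$ LFC partitions
of unity. In the separable case, locally finite convex covers therefore
correspond to LFC bumps in the way that locally finite tilings correspond to
LFC norms \cite{Fonf,DDRS}.

Our methods leave two questions unanswered for spaces without separable
supports. We do not know whether convex paracompactness is still equivalent to
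the existence of an LFC bump, because the reduction of
Theorem~\ref{thm:reduction} is not defined by linear inequalities. Nor do we
know whether a locally finite cover by bounded closed convex sets always
yields one by bounded open convex sets.

\end{document}
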